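# A pivoting 2-approximation algorithm for constrained ranking in tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding a minimum-cost ranking that extends a given partial order. Van Zuylen, Hegde, Jain and Williamson rounded a linear programming relaxation of this problem within a factor of 3 for weights that satisfy probability constraints, and within a factor of 2 for weights that satisfy the triangle inequality. We give a deterministic algorithm that rounds the same relaxation within a factor of 2 under probability constraints.

The factor 2 holds more generally for any nonnegative combination of weights of the two kinds. A randomized version of the rounding achieves it in expectation for all such weights at once. We also show that the integrality gap of the relaxation is exactly 2, even for the weights defined by a single input ranking.

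## 1 Introduction

In a constrained ranking problem, we have two kinds of information about a set $V$ of $n$ objects. The first is a partial order $P$ that the output must obey. The second is a collection of pairwise preferences, which may conflict with each other and with $P$. These are given as nonnegative weights, where $w_{uv}$ is the penalty for ranking $v$ before $u$. The *constrained weighted feedback arc set problem on tournaments* asks for a linear extension of $P$ with the least total penalty.

Two conditions on the weights are standard: the *probability constraints* $w_{uv}+w_{vu}=1$, and the *triangle inequality* $w_{uv}\le w_{uk}+w_{kv}$. The first holds for an average of complete, possibly cyclic, sets of pairwise comparisons. The second holds for an average of rankings, with or without ties. Pooling data of both types gives weights that may satisfy neither condition. We call $w$ *mixed* if
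$$w=\alpha w'+w'',$$
where $\alpha\ge0$, $w'\ge 0$ satisfies the probability constraints, and $w''\ge0$ satisfies the triangle inequality. Both standard classes are special cases.

Ailon, Charikar and Newman [2] introduced pivoting algorithms for the unconstrained problem, in which $P=\emptyset$. Under probability constraints they rounded the natural LP relaxation within a factor of $5/2$. Their rounding places each vertex to the left or right of the pivot independently, so it need not respect a partial order. Van Zuylen, Hegde, Jain and Williamson [13] (see also [14]) introduced the constrained problem. They split the vertices at LP value $1/2$ and choose the pivot deterministically. This gives a factor of 3 under probability constraints and a factor of 2 under the triangle inequality [13, Theorem 2.1]. To our knowledge, these are the best published guarantees for arbitrary partial orders.

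We improve the factor 3 to 2, and extend the guarantee to all mixed weights. The algorithm solves the LP of [13] once and then performs $O(n^4)$ arithmetic operations. At each step it chooses both a pivot and the LP value at which to split. It does not need to know the decomposition of $w$. We also prove a matching lower bound on the integrality gap. Table 1 lists these results.

| | this paper (cons) | integrality gap, this paper (cons) | [13] (cons) | [10], [1] (unc) |
|---|---|---|---|---|
| Probability constraints | **2** | 2 | 3 | $1+\varepsilon$ |
| Triangle inequality | 2 | 2 | 2 | $3/2$ |
| Mixed weights | **2** | 2 | – | – |

*Table 1: Approximation factors for constrained (cons) and unconstrained (unc) ranking. A dash means that the cited work does not treat the case.*

The main difficulty is in the analysis. The proofs in [2, 13] compare the cost of the algorithm with the LP cost on one triple of vertices at a time. For our splits, as for those of [13], this comparison loses a factor of 3 on a directed triangle whose arcs each have LP cost $1/3$. We therefore move budget between triples. Every arc collects a surplus from the transitive triples that contain it and from its own endpoints. It divides this surplus among the directed triangles through it that have a deficit. An argument on four vertices shows that each such triangle receives enough.

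In related work, Kenyon-Mathieu and Schudy [10] gave an approximation scheme for the unconstrained problem with probability constraints, and Ailon [1] gave a $3/2$-approximation for the unconstrained problem with the triangle inequality. For the constrained problem, Mastrolilli [11] found a covering formulation under the triangle inequality. Phung and Hamel [12] recently gave score-based algorithms, including an LP-based 9-approximation under probability constraints. For constrained correlation clustering, the factor 3 of [13] was improved to $16/7$ by Azizeddin, Kipouridis and Varma [3], and to $2+\varepsilon$ by Cao and Xu [6].

Several of our ingredients have precedents. Our splits are balls in the directed metric given by the LP solution, and balls with a random center and radius are familiar from Călinescu, Karloff and Rabani [4]. Cao and Xu [6] preserve hard clustering constraints by cutting off a ball and recursing on both sides. In correlation clustering, Cohen-Addad, Lee and Newman [9] charge bad triangles to other triangles, and Cao et al. [5] use positive semidefiniteness around a vertex, as we do in Section 4. Our gap instance is a layered version of the expander construction of Chekuri and Motwani [7] for scheduling; half-integral solutions to ordering relaxations also appear in [8].

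Our lower bound concerns the LP only, and is not a hardness result. For weights that satisfy the triangle inequality, we match the factor of [13] but do not improve it.

## 2 Constrained Feedback Arc Set by Threshold Pivoting

Let $P$ be a strict partial order on $V$, where $(u,v)\in P$ means that $u$ must be ranked before $v$. We use the relaxation of [13], in which $x_{uv}=1$ stands for ranking $u$ before $v$:

$$
(LP)\qquad
\begin{array}{lll}
\min & \displaystyle \mathrm{val}_w(x)=\sum_{u\ne v} w_{uv}x_{vu} \\
\text{s.t.} & x_{uv}+x_{vk}+x_{ku}\ge1 & \text{for distinct } u,v,k\\
& x_{uv}+x_{vu}=1 & \text{for } u\ne v\\
& x_{uv}=1 & \text{for } (u,v)\in P\\
& x_{uv}\ge0 & \text{for } u\ne v.
\end{array}
$$

Given a feasible $x$, we also set $x_{uu}=\frac12$. Then for all $u,v,k$, distinct or not,
$$x_{uv}+x_{vu}=1\qquad\text{and}\qquad x_{uv}\le x_{uk}+x_{kv}.\tag{2.1}$$

A pivot $k\in V$ and a threshold $\theta\in[0,1]$ define the *split*
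$$S_{k,\theta}=\{u\in V: x_{ku}\le\theta\}.$$
A split $S$ is *proper* if $\emptyset\ne S\ne V$. Ranking $S$ before $V\setminus S$ settles every pair with one vertex on each side. The cost incurred for these pairs, and their cost in the LP, are
$$W(S)=\sum_{u\in S,\,v\notin S}w_{vu},\qquad C(S)=\sum_{u\in S,\,v\notin S}(w_{uv}x_{vu}+w_{vu}x_{uv}).$$
The algorithm, shown in Figure 1, takes the proper split that maximizes $2C(S)-W(S)$ and recurses on both sides. In a recursive call, $w$, $x$ and the definitions above are restricted to the current vertex set.

> **Constrained-Rank**$(V,w,P)$
>
> 1. Compute an optimal solution $x$ of $(LP)$.
> 2. Return Threshold-Pivot$(V,w,x)$.
>
> **Threshold-Pivot**$(V,w,x)$
>
> 1. If $x_{uv}=\frac12$ for all $u,v\in V$, return $V$ in a fixed arbitrary order.
> 2. Among the proper splits $S_{k,\theta}$ with $k\in V$ and $\theta\in\{x_{ku}:u\in V\}$, let $S$ maximize $2C(S)-W(S)$.
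> 3. Return Threshold-Pivot$(S,w,x)$ followed by Threshold-Pivot$(V\setminus S,w,x)$.

*Figure 1: The algorithm for constrained ranking.*

**THEOREM 2.1.** *Let $w$ be mixed and let $x$ be feasible for $(LP)$. Using $O(n^4)$ arithmetic operations, Threshold-Pivot returns a linear extension of $P$ of cost at most $2\,\mathrm{val}_w(x)$. Hence Constrained-Rank is a deterministic 2-approximation algorithm for mixed weights, and in particular for weights that satisfy the probability constraints.*

*Proof.* If step 1 does not apply, then $x_{ku}\ne x_{kk}$ for some $k,u$, so a proper split exists. Step 2 examines all proper splits. For a fixed $k$, they can be evaluated in $O(n^2)$ operations by sorting the values $x_{ku}$ and moving the vertices across one at a time. There are fewer than $2n$ calls, which gives the running time.

Next we check feasibility. If $(u,v)\in P$, then $x_{vu}=0$, and (2.1) gives $x_{ku}\le x_{kv}$ for every $k$. So every split that contains $v$ also contains $u$. A set returned in step 1 contains no pair of $P$. The output is therefore a linear extension.

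Every pair of vertices is settled exactly once, either in step 1 or by a split. A pair settled in step 1 costs at most $w_{uv}+w_{vu}$, which is twice its LP cost. It remains to show that step 2 always finds a split with $W(S)\le 2C(S)$. Restriction to a subset preserves both feasible solutions and mixed weights, so it is enough to consider the first call. Define
$$\Gamma(w)=\sum_{k\in V}\int_0^1\big(2C(S_{k,\theta})-W(S_{k,\theta})\big)\,d\theta .$$

**CLAIM 2.1.** *If $x$ is feasible and $w$ is mixed, then $\Gamma(w)\ge0$.*

Improper splits contribute zero to $\Gamma(w)$, and the proper splits have positive measure. By the claim, some proper split has $2C(S)-W(S)\ge0$. ■

Since $\Gamma$ is linear in $w$, Claim 2.1 follows from Lemmas 3.1 and 4.1 below, which treat the two classes of weights separately. The claim has two further consequences.

**COROLLARY 2.1.** *Given a feasible $x$, one can sample in expected polynomial time a linear extension of $P$ whose distribution depends only on $x$, and whose expected cost is at most $2\,\mathrm{val}_w(x)$ for every mixed $w$.*

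*Proof.* In step 2, draw $(k,\theta)$ uniformly from $V\times[0,1]$, conditioned on $S_{k,\theta}$ being proper. This is an explicit distribution on at most $n^2$ splits, and it does not involve $w$. By Claim 2.1, $\mathbb E[W(S)]\le2\,\mathbb E[C(S)]$. The result follows by induction on $|V|$. ■

**COROLLARY 2.2.** *Theorem 2.1 also holds for the weights $\mu_u\mu_vw_{uv}$, where $w$ is mixed and each vertex has an importance $\mu_u>0$.*

*Proof.* Suppose first that the $\mu_u$ are integers. Replace each $u$ by $\mu_u$ copies. Between copies of the same vertex set $x=\frac12$, $w'=\frac12$ and $w''=0$; all other pairs inherit their values. The new weights are mixed, the new solution is feasible by (2.1), and no split separates two copies of a vertex. Claim 2.1 for the new instance reads
$$\sum_k\mu_k\int_0^1\big(2C(S_{k,\theta})-W(S_{k,\theta})\big)\,d\theta\ge0,$$
where $C$ and $W$ are computed on $V$ with the weights $\mu_u\mu_vw_{uv}$. The left side is a homogeneous polynomial in $\mu$, so by scaling and continuity the inequality holds for all positive $\mu$. The proof of Theorem 2.1 now applies. ■

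Both lemmas use an expression for $\Gamma$ as a sum over arcs. An *arc* is an ordered pair $e=(u,v)$ of distinct vertices. Its *LP cost*, and its *gap* at a pivot $k$, are
$$c_e=x_{vu},\qquad z_e(k)=x_{kv}-x_{ku}.$$
Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. For pivot $k$, the thresholds that put $u$ before $v$ have measure $z_e(k)^+$. Those that put $v$ before $u$, and so incur the cost $w_e$, have measure $z_e(k)^-$. Therefore
$$\Gamma(w)=\sum_e w_e\sum_{k\in V}H(c_e,z_e(k)),\qquad\text{where}\quad H(c,z)=2cz^+-(1-2c)z^-.\tag{2.2}$$

We will use the following facts, which are immediate from the definitions and (2.1).

- **(F1)** We have $z_e(k)\ge-c_e$. If $k$ is an endpoint of $e$, then $z_e(k)=\frac12-c_e$.
- **(F2)** If $e_1,e_2,e_3$ form a directed triangle, then $z_{e_1}(k)+z_{e_2}(k)+z_{e_3}(k)=0$ for every $k$.
- **(F3)** For such a triangle, write $c_i=c_{e_i}$ and
$$t=c_1+c_2+c_3-1\ge0,\qquad \beta_i=c_i-t.$$
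Thus $\beta_1=1-c_2-c_3$, and similarly for $\beta_2$ and $\beta_3$. At the vertex opposite $e_i$, the arc $e_i$ has gap $-\beta_i$. Its reverse has LP cost $1-c_i$ and gap $\beta_i$.

## 3 Weights Satisfying the Probability Constraints

We divide each term $H(c,z)$ into a part $R(c,z)$ that its arc collects and a part $U(c,z)$ that stays in place. For $c\in[0,1]$, let
$$Q(b,c)=2bc-2\left(b+c-\tfrac12\right)^2,$$
$$R(c,z)=\sup_{0<b\le1}\ \min\{1,z^+/b\}\,Q(b,c)^+,\qquad U(c,z)=H(c,z)-R(c,z).$$
Clearly $R\ge0$. For $z\le0$ we have $R(c,z)=0$ and $U(c,z)=-(1-2c)|z|$. For $z\ge0$ we have
$$U(c,z)\ \ge\ 2p\,\min\left\{z,\ z+c-\tfrac12-\tfrac p4\right\}\qquad\text{for every } p\in[0,c].\tag{3.1}$$
To see this, apply $2s^2\ge2ps-p^2/2$ with $s=b+c-\frac12$ to get
$$Q(b,c)^+\le 2b(c-p)+2p\left(\tfrac12-c+\tfrac p4\right)^+ .$$
Multiplying by $\min\{1,z/b\}$ shows that $R(c,z)\le2z(c-p)+2p(\frac12-c+\frac p4)^+$, which is (3.1). Taking $p=0$, we see that $U(c,z)$ can be negative only if $z<0$ and $c<\frac12$.

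**LEMMA 3.1.** *If $x$ is feasible and $w$ satisfies the probability constraints, then $\Gamma(w)\ge0$.*

*Proof.* Such a $w$ is a convex combination of the 0/1 weight vectors of tournaments. By linearity we may assume that $w$ is the indicator of a tournament $A$. For the rest of this section, all arcs and triangles are those of $A$.

The terms $(e,k)$ of (2.2) are of three kinds: $k$ is an endpoint of $e$, or $k$ and $e$ span a transitive triple, or they span a directed triangle. Each triple of vertices accounts for three terms. A term of the first kind has $U(c_e,\frac12-c_e)\ge0$. The second kind is handled by the following claim.

**CLAIM 3.1.** *The three values of $U$ belonging to a transitive triple have a nonnegative sum.*

For an arc $e$, define its *surplus* as
$$L_e=\sum_k R(c_e,z_e(k))\ \ge 0,$$
where $k$ ranges over all vertices that do not form a directed triangle with $e$. This includes the endpoints of $e$. For a directed triangle $\Delta$, in the notation of (F3), define its *deficit* as
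$$\Lambda(\Delta)=-\sum_{i=1}^3H(c_i,-\beta_i).$$
Call $\Delta$ *bad* if $\Lambda(\Delta)>0$. By Claim 3.1,
$$\Gamma(w)\ \ge\ \sum_{e\in A}L_e-\sum_{\Delta\text{ bad}}\Lambda(\Delta).\tag{3.2}$$

**CLAIM 3.2.** *In a bad triangle $\Delta$, every $\beta_i$ is positive, and for all $i\ne j$,*
$$\frac{Q(c_i,c_j)}{c_i}\ \ge\ \frac{\Lambda(\Delta)}{2\beta_i}.$$

Let $N_e$ be the set of vertices that form a bad triangle with $e$, and let
$$B_e=\sum_{k\in N_e}\big(-z_e(k)\big).$$
By (F3) and Claim 3.2, each summand is the positive $\beta$-value of $e$ in the corresponding triangle. We divide $L_e$ among the bad triangles through $e$ in proportion to these values.

**CLAIM 3.3.** *Every bad triangle $\Delta=\{e_1,e_2,e_3\}$ receives at least its deficit:*
$$\sum_{j=1}^3\frac{\beta_j}{B_{e_j}}\,L_{e_j}\ \ge\ \Lambda(\Delta).$$

No arc hands out more than its surplus. Summing Claim 3.3 over all bad triangles therefore shows that the right side of (3.2) is nonnegative. ■

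*Proof of Claim 3.1.* Let the arcs be $(u,k)$, $(k,v)$ and $(u,v)$, with LP costs $a$, $b$ and $c$. By (2.1), $c\le a+b$. Their gaps at the opposite vertices are $b-c$, $a-c$ and $z=1-a-b$. We must show that
$$U(a,b-c)+U(b,a-c)+U(c,z)\ge0 .$$
This is symmetric in $a$ and $b$, so assume $a\le b$.

*Case 1: $b<c$.* Put $p=2c-a-b$, so that $0<p\le c$. The first two terms add up to
$$-(1-2a)(c-b)-(1-2b)(c-a)=-pz+(a-b)^2\ \ge\ -pz.$$
If $z\le0$, then $c>b\ge\frac12$, so both $-pz$ and $U(c,z)$ are nonnegative. If $z>0$, then $z+c-\frac12-\frac p4=\frac z2+\frac p4$, so (3.1) gives $U(c,z)\ge pz$.

*Case 2: $c\le b<\frac12$.* The first term is nonnegative, and $z\ge\frac12-b>0$. If $c\le a$, the other two terms are nonnegative as well. Otherwise put $p=c-a\in(0,c]$. The second term is $-p(1-2b)$. Since $z+c-\frac12-\frac p4=\frac12-b+\frac{3p}4$, inequality (3.1) gives $U(c,z)\ge p(1-2b)$.

*Case 3: $c\le b$ and $b\ge\frac12$.* The first two terms are nonnegative, so we may assume that $z<0$ and $c<\frac12$. Put $p=-z=a+b-1\in(0,a]$. The third term is $-p(1-2c)$. Applying (3.1) to the first term gives
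$$U(a,b-c)\ge2p\min\left\{b-c,\ \tfrac12-c+\tfrac{3p}4\right\}\ge p(1-2c).\qquad ■$$

*Proof of Claim 3.2.* Suppose that $\beta_3\le0$, that is, $c_1+c_2\ge1$. Assume $c_1\le c_2$. Then $H(c_3,-\beta_3)\ge0$, $\beta_1^+\le\beta_2^+$ and $c_2\ge\frac12$. Hence
$$-\Lambda(\Delta)\ \ge\ (2c_1-1)\beta_1^++(2c_2-1)\beta_2^+\ \ge\ (2c_1+2c_2-2)\beta_1^+\ \ge\ 0,$$
and $\Delta$ is not bad. By symmetry, all $\beta_i$ are positive in a bad triangle. In particular $c_i=t+\beta_i>0$.

For the inequality it suffices to take $i=1$ and $j=2$. Let $d=\frac12-c_3$. We have $1-2c_3=\beta_1+\beta_2-\beta_3$, and similarly for the other two arcs. So
$$\Lambda(\Delta)=\sum_i\beta_i(1-2c_i)=4\beta_1\beta_2-(\beta_1+\beta_2-\beta_3)^2=4\beta_1\beta_2-4d^2 .$$
Also $c_1+c_2-\frac12=t+d$. Since $t\ge0$, the Cauchy–Schwarz inequality gives $(t+d)^2\le(t+\beta_1)(t+d^2/\beta_1)$. Therefore
$$\frac{Q(c_1,c_2)}{c_1}=2c_2-\frac{2(t+d)^2}{t+\beta_1}\ \ge\ 2\beta_2-\frac{2d^2}{\beta_1}=\frac{\Lambda(\Delta)}{2\beta_1}.\qquad ■$$

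*Proof of Claim 3.3.* Throughout the proof, $c_i$, $\beta_i$ and $\Lambda=\Lambda(\Delta)$ refer to the fixed triangle $\Delta$.

Let $e_i=(u,v)$ and $k\in N_{e_i}$, so that $(v,k)$ and $(k,u)$ are in $A$. Then $k$ does not form a directed triangle with either of the other two arcs of $\Delta$. Indeed, one of them leaves $v$ and would require $(k,v)\in A$, and the other enters $u$ and would require $(u,k)\in A$. This is also true when $k$ is the third vertex of $\Delta$. Consequently the sets $N_{e_1},N_{e_2},N_{e_3}$ are disjoint, and
$$L_{e_j}\ \ge\ \sum_{i\ne j}\ \sum_{k\in N_{e_i}}R(c_j,z_{e_j}(k)).\tag{3.3}$$

For $k\in N_{e_i}$ we have $0<-z_{e_i}(k)\le c_i$, by Claim 3.2 and (F1). By (F2), we can write
$$-z_{e_i}(k)=\sum_{j\ne i}y_{ij}(k)\qquad\text{with}\quad 0\le y_{ij}(k)\le z_{e_j}(k)^+ .$$
In particular $y_{ij}(k)\le c_i$. Take $b=c_i$ in the definition of $R$ and use Claim 3.2 to obtain
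$$R(c_j,z_{e_j}(k))\ \ge\ \frac{y_{ij}(k)}{c_i}\,Q(c_i,c_j)\ \ge\ \frac\Lambda2\cdot\frac{y_{ij}(k)}{\beta_i}.\tag{3.4}$$

Let $Y_{ij}=\sum_{k\in N_{e_i}}y_{ij}(k)/\beta_i$ and $\nu_i=B_{e_i}/\beta_i>0$. Then $\sum_{j\ne i}Y_{ij}=\nu_i$. Number the arcs so that $\nu_1\ge\nu_2\ge\nu_3$. By (3.3) and (3.4),
$$\sum_j\frac{L_{e_j}}{\nu_j}\ \ge\ \frac\Lambda2\sum_i\sum_{j\ne i}\frac{Y_{ij}}{\nu_j}\ \ge\ \frac\Lambda2\left(\frac{\nu_1}{\nu_2}+\frac{\nu_2}{\nu_1}\right)\ \ge\ \Lambda .$$
The middle step keeps the terms with $i=1$, whose denominators are at most $\nu_2$, and those with $i=2$, whose denominators are at most $\nu_1$. ■

## 4 Weights Satisfying the Triangle Inequality

The factor 2 in [13] is proved for splits at $\frac12$. To add the two classes of weights together, we need it for the same distribution of splits as in Section 3. Here too a single triple can contribute a negative amount to $\Gamma$. We compensate with a sum of squares at each vertex. In this section, all ordered pairs of distinct vertices are again arcs.

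**LEMMA 4.1.** *If $x$ is feasible and $w\ge0$ satisfies the triangle inequality, then $\Gamma(w)\ge0$.*

*Proof.* Let $g(c)=(2c-1)\min\{2c,1\}$. For any set $E$ of arcs,
$$\sum_{e,f\in E}g(c_e)g(c_f)\min\{w_e,w_f\}=\int_0^\infty\Big(\sum_{e\in E:\,w_e>s}g(c_e)\Big)^2ds\ \ge0 .$$
Call two distinct arcs *aligned* if they have the same head or the same tail. For every vertex, apply the inequality to the arcs entering it and to the arcs leaving it. Adding the results and dividing by 4 gives
$$\frac12\sum_e g(c_e)^2w_e+\frac12\sum_{\{e,f\}\text{ aligned}}g(c_e)g(c_f)\min\{w_e,w_f\}\ \ge0 .\tag{4.1}$$
We show that $\Gamma(w)$ is at least the left side of (4.1).

The two endpoints of an arc $e$ with LP cost $c$ contribute $2H(c,\frac12-c)\,w_e$ to (2.2). The coefficient equals $|g(c)|$ if $c\le\frac12$, and $g(c)^2$ otherwise. Since $|g|\le1$, these terms cover the first sum in (4.1).

Each remaining term of (2.2), and each aligned pair, belongs to exactly one triple of vertices. Fix a triple, orient it as a directed triangle $e_1,e_2,e_3$, and use the notation of (F3). Let $w_i$ be the weight of $e_i$, and $\bar w_i$ the weight of its reverse. The six aligned pairs consist of $e_i$ and the reverse of $e_j$, for $i\ne j$. Put
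$$m_{ij}=\min\{w_i,\bar w_j\},\qquad K_{ij}=\tfrac12\,g(c_i)\,g(1-c_j),\qquad d_i=1-2c_i .$$
It remains to prove that
$$\sum_i\big(w_iH(c_i,-\beta_i)+\bar w_iH(1-c_i,\beta_i)\big)\ \ge\ \sum_{i\ne j}K_{ij}m_{ij}.\tag{4.2}$$

Call $i$ *light* if $c_i\le\frac12$. By reversing the orientation if necessary, we may assume that 1 and 2 are light. The triangle inequality gives $w_i\le\sum_{j\ne i}\bar w_j$, and hence $w_i\le\sum_{j\ne i}m_{ij}$. So for light $i$,
$$w_iH(c_i,-\beta_i)\ \ge\ -d_i\beta_i^+\sum_{j\ne i}m_{ij}.$$
We move these lower bounds to the right side of (4.2). For light $i$, the coefficient of $m_{ij}$ then becomes $\lambda_{ij}=K_{ij}+d_i\beta_i^+$.

Suppose that $i$ and $j$ are both light. Then $\lambda_{ij}=d_i(\beta_i^+-c_id_j)$. This is at most 0 if $\beta_i\le0$. Otherwise, using $t\ge 2c_it$ and $0\le 2c_id_i\le\frac14$,
$$\lambda_{ij}=d_i(2c_ic_j-t)\ \le\ 2c_id_i\beta_j\ \le\ \tfrac14\beta_j^+ .$$
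On the other hand, $H(1-c_j,\beta_j)\ge\beta_j^+$ and $m_{ij}\le\bar w_j$. Thus for light $j$, the term $\bar w_jH(1-c_j,\beta_j)$ covers the at most two terms $\lambda_{ij}m_{ij}$ with $i$ light. If 3 is light, this proves (4.2).

Now suppose that $\gamma=1-c_3<\frac12$. The terms in $m_{31},m_{32},m_{13},m_{23}$ remain to be covered. Note that $\beta_3=(d_1+d_2)/2\ge0$. For $j=1,2$ we have $K_{3j}=(2c_3-1)d_j/2\ge0$, so
$$K_{31}m_{31}+K_{32}m_{32}\ \le\ (2c_3-1)\beta_3w_3=w_3H(c_3,-\beta_3).$$
Next, $\beta_1=\gamma-c_2\le\gamma d_2$, and likewise $\beta_2\le\gamma d_1$. For $i=1,2$,
$$0\le K_{i3}=\gamma(1-2\gamma)\,d_i(1-d_i)\le\gamma\, d_i(1-d_i).$$
Hence $\lambda_{13}$ and $\lambda_{23}$ are nonnegative, and
$$\lambda_{13}+\lambda_{23}\ \le\ \gamma\big(d_1+d_2-(d_1-d_2)^2\big)\ \le\ 2\gamma\beta_3=H(1-c_3,\beta_3).$$
Since $m_{13},m_{23}\le\bar w_3$, the term $\bar w_3H(1-c_3,\beta_3)$ covers the last two terms. This proves (4.2). ■

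## 5 The Integrality Gap

We construct a partial order with few comparable pairs in which, nevertheless, all linear extensions agree on almost every pair. The LP can give the value $\frac12$ to every incomparable pair. If the weights favor the opposite order, a linear extension pays for nearly all pairs while the LP pays for about half of them. As in [7], the sparse constraints come from expanders.

**THEOREM 5.1.** *For every $\varepsilon>0$ there is an instance in which $w$ is the 0/1 weight vector of a single ranking, the optimum of $(LP)$ is positive, and every linear extension of $P$ costs at least $2-\varepsilon$ times this optimum. Consequently, the integrality gap of $(LP)$ over all partial orders is exactly 2 for each class of weights in Table 1.*

*Proof.* Fix an integer $q\ge3$. Let $N$ be a multiple of $q$, and put $s=N/q$ and $r=2q^2$. Consider the union of $r$ independent, uniformly random perfect matchings between two sets of size $N$. Two given $s$-subsets, one on each side, have no edge between them with probability at most $(1-1/q)^{sr}\le e^{-2N}$. There are at most $4^N$ pairs of subsets, and $4^Ne^{-2N}<1$. So there is a bipartite graph of maximum degree at most $r$ with an edge between any two $s$-subsets on opposite sides.

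Let $V$ consist of layers $V_1,\dots,V_q$, each of size $N$. Place a copy of this graph between each pair of consecutive layers, directed from $V_i$ to $V_{i+1}$, and let $P$ be the transitive closure. Take a ranking that lists the layers in the order $V_q,\dots,V_1$. Set $w_{uv}=1$ if it puts $u$ before $v$, and $w_{uv}=0$ otherwise.

For $(u,v)\in P$ set $x_{uv}=1$ and $x_{vu}=0$, and give all other variables the value $\frac12$. A violated constraint $x_{uv}+x_{vk}+x_{ku}\ge1$ would need two of its terms to be 0, and then the third would be 1 by transitivity. So $x$ is feasible. Each vertex has at most $r^q$ successors in $P$, and therefore
$$\mathrm{val}_w(x)\le\tfrac14q^2N^2+qNr^q .$$
The LP optimum is positive, because every pair in $P$ costs 1.

Now take any linear extension. Define the *core* of a layer by deleting its first $s$ and last $s$ vertices in this extension. The cores are nonempty, since $q\ge3$. There is an edge from one of the last $s$ vertices of $V_i$ to one of the first $s$ vertices of $V_{i+1}$, so the whole core of $V_i$ precedes the whole core of $V_{i+1}$. Every pair of vertices from different cores therefore costs 1, and the extension costs at least
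$$\binom q2\Big(1-\frac2q\Big)^2N^2 .$$
As $N\to\infty$, the ratio of the two bounds tends to $2(1-\frac1q)(1-\frac2q)^2$, which exceeds $2-\varepsilon$ for large $q$.

These weights satisfy both the probability constraints and the triangle inequality, so the lower bound applies to all three classes. The matching upper bound is Theorem 2.1. ■

## References

[1] N. Ailon. Aggregation of partial rankings, $p$-ratings and top-$m$ lists. *Algorithmica*, 57(2):284–300, 2010.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), Article 23, 2008.

[3] S. Azizeddin, E. Kipouridis, and N. Varma. Constrained correlation clustering: towards optimality. arXiv:2608.05700, 2026.

[4] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA 2001*.

[5] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, and L. Vogl. Understanding the cluster linear program for correlation clustering. In *STOC 2024*.

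[6] Y. Cao and Y. Xu. Optimal approximation for constrained correlation clustering via repulsion. arXiv:2611.04784, 2026.

[7] C. Chekuri and R. Motwani. Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Applied Mathematics*, 98(1–2):29–38, 1999.

[8] F. A. Chudak and D. S. Hochbaum. A half-integral linear programming relaxation for scheduling precedence-constrained jobs on a single machine. *Operations Research Letters*, 25(5):199–204, 1999.

[9] V. Cohen-Addad, E. Lee, and A. Newman. Correlation clustering with Sherali–Adams. In *FOCS 2022*.

[10] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC 2007*, pages 95–103.

[11] M. Mastrolilli. The feedback arc set problem with triangle inequality is a vertex cover problem. arXiv:1111.4299, 2011.

[12] X. K. Phung and S. Hamel. Robust large-scale approximate solutions of the constrained Kemeny aggregation ranking problem. arXiv:2611.34873, 2026.

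[13] A. van Zuylen, R. Hegde, K. Jain, and D. P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. In *SODA 2007*, pages 405–414.

[14] A. van Zuylen and D. P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Mathematics of Operations Research*, 34(3):594–620, 2009.
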